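# The Long Run of Bayesian Learning in Social Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Gale and Kariv (2003), myopic Bayesian agents receive one private signal each and then repeatedly observe their neighbors' actions. We show that they can simulate any computer program while all choosing the same action. Let signals be independent and uniform on $[-1,1]$, and let the gain from action 1 be their sum. From any program we construct a finite, connected, directed network in which, after one particular profile of first-period actions, a herd forms, lasts at least as long as the program runs, and is reversed if and only if the program halts. Hence unanimity is not absorbing, no computable function of population size and tolerance bounds the time to convergence, and no algorithm computes long-run payoffs to arbitrary precision. If signal distributions may differ across agents, a single network suffices and the profile can have probability close to one. It is then undecidable whether the probability of settling on the optimal action is close to one or close to zero.

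*Journal of Economic Literature* Classification Numbers: D82, D83, D85

## 1 Introduction

The basic model of rational learning in a network has a finite set of agents with a common payoff function. Each receives one private signal. At every date each takes the action that seems best to her and sees what her neighbors did. Most of what is known about this process concerns its limit. Gale and Kariv (2003), henceforth GK, showed that in a connected network disagreement can survive only through indifference.

A limit theorem is useful to the extent that the limit resembles what happens in a reasonable time. GK examined this in two- and three-person examples with uniform signals and a payoff equal to their sum. Convergence took only a few periods. They suggested that this might be true more generally, and they conjectured that unanimity is always absorbing. They also reported great difficulty in solving the model numerically.

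We show that the conjecture is false and that no computable bound on the time to convergence exists. The following results hold for GK's own signals and payoff, with the connected network as the only variable.

**Unanimity is not absorbing.** After a particular first-period action profile, all agents may choose action 1 for as long as a given program runs. If the program halts, they all end up choosing action 0.

**Speed of convergence.** No computable function of $n$ and $\varepsilon$ gives a date after which, in every connected $n$-person network, actions change with probability at most $\varepsilon$.

**Long-run payoffs.** Expected payoffs at any given date can be computed exactly. No algorithm computes their limit to arbitrary precision.

In these results the relevant profile has probability $2^{-n}$. That restriction disappears if the independent signals may have different distributions, each supported on two intervals.

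**Optimality.** On one fixed network, with probability at least $1-\varepsilon$, everyone chooses the wrong action from date 3 for as long as the program runs, and everyone eventually corrects it if and only if the program halts. No algorithm can therefore estimate the long-run probability of the optimal action to within any fixed error below $1/2$.

The strongest earlier hardness result that we know of is due to Hązła, Jadbabaie, Mossel and Rahimian (2019). They show that computing an agent's action at a given date is PSPACE-hard. That problem can still be solved with enough time. The problems above cannot.

The mechanism is learning from silence. An agent who sees a neighbor stay with the herd learns that the neighbor's signal is above a cutoff. This moves her own cutoff, which changes the meaning of her own silence. Beliefs can thus keep moving while actions stand still. We show that this hidden movement can carry out any computation, and that the result can be amplified until the herd breaks.

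Section 2 defines the model and Section 3 illustrates the mechanism. Section 4 states the main results, and Section 5 describes the two constructions behind them. Section 6 discusses related work and limitations. Section 7 contains the proofs.

## 2 The model

*The agents*

There are $n$ agents and two actions. Agent $i$ receives a signal $\omega_i$, and signals are independent. Action 0 pays zero and action 1 pays
$$U=\omega_1+\dots+\omega_n .$$
The *optimal* action is the one that would be chosen if $U$ were known.

A *two-interval signal* has the form $\omega_i=\mu_i+u_i$, where $u_i$ is uniform on $[-\frac12,\frac12]$ and $\mu_i$ is independent of $u_i$. The variable $\mu_i$ takes two rational values, $\mu_i^+\ge\frac12$ and $\mu_i^-\le-\frac12$, with the probabilities that give it mean zero. Such a signal has a bounded density. We call the sign of $\mu_i$ the *sign* of agent $i$, and $\mu_i^+-\mu_i^-\geq 1$ her *jump*. When $\mu_i^\pm=\pm\frac12$ the signal is uniform on $[-1,1]$, and we call it *uniform*.

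*The network*

Agent $i$ observes the actions of the agents in a set $N_i$. Observation need not be mutual. The network is *connected* if a directed path leads from every agent to every other. The network and the signal distributions are common knowledge.

*Equilibrium*

At date $t=1,2,\dots$, agent $i$ knows $\omega_i$ and the earlier actions of the agents in $N_i$. She chooses $X_{it}=1$ if her conditional expectation of $U$ is nonnegative, and $X_{it}=0$ otherwise. This determines play up to null sets, which we ignore. The first-period profile $X_1=(X_{11},\dots,X_{n1})$ records the agents' signs.

*Programs*

A *counter machine* has finitely many instructions and two counters holding nonnegative integers. Each instruction tests whether one specified counter is zero. Depending on the outcome, it selects the next instruction and changes each counter by at most one. A counter is decreased only when it has just been found positive. One instruction $H$, different from the initial one, is the halting instruction and leads to itself.

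On *input* $k$ the counters start at $(k,0)$. We write $\tau\in\{1,2,\dots,\infty\}$ for the number of steps needed to reach $H$. We use one outside result: there is a counter machine for which no algorithm decides, given $k$, whether $\tau<\infty$ (Minsky, 1967, Chapter 14).

## 3 Learning from silence with two agents

Take the following information structure as given for the moment. Agents $p$ and $q$ observe each other. Each privately knows whether she is *active*, and each has an independent private cost $y$, uniform on $[0,1]$. The set $S$ of active agents is equally likely to be any of the four possibilities. Action 1 pays $w(S)$ minus the costs of the active agents, where
$$w(\{p,q\})=6,\qquad w(\{p\})=w(\{q\})=-\tfrac72-\delta .$$
The value $w(\varnothing)$ is so high that an inactive agent is never the first to choose 0.

Suppose both have chosen 1 so far, and that an active agent does so exactly when $y\le x=1+\xi$. An active agent now expects
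$$\frac{-\frac72-\delta+x\,(6-x/2)}{1+x}-y\;=\;1+\frac{4\xi-\xi^2/2-\delta}{2+\xi}-y .$$
Start from $\xi=0$. If $\delta=0$, the threshold stays at 1 and nobody ever switches. If $\delta>0$ is small, the threshold slips, and its distance from 1 at least doubles each period until the threshold reaches zero. After a delay of order $\log(1/\delta)$, an active agent is certain to have broken the herd.

Silence is bad news here because it suggests to an active agent that the other is inactive. The example shows that an arbitrarily small disturbance can be amplified. It remains to make the disturbance arrive exactly when a machine halts, and to produce such an information structure from independent signals and an additive payoff.

## 4 Asymptotic properties

**Definition 1** *A network with given signals* simulates *a machine and an input after the profile $a$ if the following hold almost surely on the event $\{X_1=a\}$.*

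*(i) Every agent chooses 1 at every date $t$ with $3\le t\le 2\tau+1$. In particular, if $\tau=\infty$, all choose 1 forever from date 3.*

*(ii) If $\tau<\infty$, there is a nonrandom date from which every agent chooses 0 and has a conditional expectation of $U$ of at most $-1$.*

### 4.1 Uniform signals

**Theorem 1** *From any counter machine and input one can compute a connected network and a profile $a$ such that, with uniform signals, the network simulates the machine and input after $a$.*

Any halting machine gives a counterexample to the conjecture that unanimity is absorbing. Minsky's machine gives much more. An agent's expected payoff is nondecreasing over time, and we call its limit her *long-run payoff*.

**Corollary 2** *Consider connected networks with uniform signals.*

*(a) No algorithm decides, given a network and a first-period profile, whether the agents then settle on action 1 almost surely or on action 0 almost surely. This is so even if one of the two is known to be the case.*

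*(b) There is no computable function $T(n,\varepsilon)$ such that, in every $n$-person network, the probability that some agent changes her action after date $T(n,\varepsilon)$ is at most $\varepsilon$.*

*(c) No algorithm, given a network and a rational $\varepsilon>0$, computes the long-run payoff of agent 1 to within $\varepsilon$.*

### 4.2 A fixed network

Neither a growing population nor an unlikely history is essential.

**Theorem 3** *For every counter machine there are a connected network and a profile $a$ with the following property. From any input and any rational $\varepsilon\in(0,1)$ one can compute two-interval signals such that the network simulates the machine and input after $a$, the event $\{X_1=a\}$ has probability at least $1-\varepsilon$, and $U<0$ on that event.*

**Corollary 4** *There is a connected network such that the following hold for every rational $\varepsilon\in(0,\frac12)$.*

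*(a) No algorithm, given two-interval signals, distinguishes the case in which the agents settle on the optimal action with probability at least $1-\varepsilon$ from the case in which they do so with probability at most $\varepsilon$.*

*(b) Let $T$ be any computable function of the signal parameters. For some two-interval signals, with probability at least $1-\varepsilon$, all agents choose the wrong action at every date from 3 to $T$ and all eventually settle on the optimal action.*

## 5 The dynamics of a herd

### 5.1 Threshold systems

We first extend the example of Section 3. A *threshold system* has a set $P$ of $m$ agents, called *skeptics*, and a relation specifying which skeptics observe which. The set $S$ of active skeptics ranges over a family $\mathcal S$, consisting of all subsets of size at most two and one distinguished set $S_*$ of size four. The set $S_*$ has weight $\pi(S_*)=R\ge1$, and every other set has weight 1. Each nonempty $S\in\mathcal S$ has a rational value $w(S)$.

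Thresholds start at $x_p(1)=x_p(2)=1$. For $t\ge2$ put
$$\rho_p(t+1)=\frac{\sum_{S\ni p}\pi(S)\Big(\prod_{q\in S\setminus p}\tilde x_q\Big)\Big(w(S)-\frac12\sum_{q\in S\setminus p}\tilde x_q\Big)}{\sum_{S\ni p}\pi(S)\prod_{q\in S\setminus p}\tilde x_q},\tag{1}$$
$$x_p(t+1)=\max\big\{0,\ \min\{x_p(t),\ \rho_p(t+1)\}\big\}.\tag{2}$$
Here $\tilde x_q=x_q(t)$ if $p$ observes $q$, and $\tilde x_q=x_q(t-1)$ otherwise. The term $S=\{p\}$ keeps the denominator at least 1.

Equation (1) is Bayes' rule for an active skeptic who has seen nobody switch. It assumes that she would have heard of a switch one period late if she does not observe the skeptic who made it. The system is *admissible* if $\rho_p(3)\ge0$ for all $p$.

**Proposition 5** *For every counter machine one can construct $P$, an observation relation and $S_*$ with the following property. From any input and any rational $R\geq1$ one can compute admissible values $w$ such that, for $p\in S_*$, we have $x_p(t)=1$ for all $t\le2\tau+1$ and, if $\tau<\infty$, $x_p(t)=0$ for all large $t$.*

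There are two obstacles. First, a common payoff makes influence symmetric: the single number $w(\{p,q\})$ governs the effect of $p$ on $q$ and of $q$ on $p$. We break the symmetry by arranging the skeptics in four groups around a circle, each group failing to observe the next. Second, thresholds can only fall, so an endless computation must take place at an ever smaller scale. We store the machine's configuration in the *ratios* of successive small falls.

### 5.2 From thresholds to networks

The next result shows that every admissible threshold system arises in equilibrium.

**Proposition 6** *Fix $P$, the observation relation and $S_*$.*

*(a) For $R=1$ and any admissible values, one can compute a connected network containing the skeptics, and a profile $a$, such that property $(*)$ below holds with uniform signals.*

*(b) There are a connected network containing the skeptics, and a profile $a$, with the following property. From any rational $\varepsilon\in(0,1)$ one can compute an $R$, and then from any admissible values one can compute two-interval signals, such that $(*)$ holds, $\mathbf P(X_1=a)\ge1-\varepsilon$, and $U<0$ on $\{X_1=a\}$.*

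*$(*)$ Almost surely on $\{X_1=a\}$, each skeptic has $\omega_p\in(0,1)$. Let $T\le\infty$ be the first date $t\ge3$ at which $1-\omega_p>x_p(t)$ for some $p\in S_*$. All agents choose 1 at dates $3,\dots,T-1$. From date $T+2$ on, all choose 0 and expect $U$ to be at most $-1$.*

The additional agents do three jobs. *Witnesses* use their second-period actions to make public certain restrictions on the signs, which creates the required correlation. Two *alarms* ensure that a switch becomes public after exactly one period. A *reserve* of agents, watched only by the skeptics, keeps everyone else optimistic until a switch occurs.

## 6 Discussion

Rosenberg, Solan and Vieille (2009) corrected and extended GK's agreement theorem, and Mueller-Frank (2013) studied agreement for general choice rules. Mossel, Sly and Tamuz (2014) showed that large undirected networks learn a binary state when private beliefs are atomless. These are statements about the limit, and our results are consistent with them.

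Time bounds are known in other settings. With finitely many signal values, information partitions can be refined only a bounded number of times, so the limit can be computed (Geanakoplos and Polemarchakis, 1982; Geanakoplos, 1994). Aaronson (2005) bounds the time to approximate agreement on expectations. Mossel, Olsman and Tamuz (2016) obtain polynomial bounds when agents with Gaussian signals announce their estimates. Corollary 2 shows that no bound on the settling time is available once binary actions are combined with continuous signals.

The closest work is that of Hązła, Jadbabaie, Mossel and Rahimian (2019, 2021) on the complexity of agents' decisions in the binary-state model. Our witnesses adapt their threshold gadgets, including the use of auxiliary agents to offset unwanted evidence. Their reductions use acyclic networks in which each agent learns at one predetermined date. Ours needs a connected network whose feedback is controlled forever.

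The idea that repeating the same announcement can convey information goes back to Geanakoplos and Polemarchakis (1982). Simulating machines by piecewise linear maps is a standard technique; see Siegelmann and Sontag (1995) and Blondel et al. (2001). Gamarnik and Katz (2010) reduce counter machines to the Skorokhod problem, which also has monotone variables. There the interaction matrix can be chosen without any symmetry. Here it has to come from Bayes' rule and a common payoff.

Our results concern the worst case. The networks are large, directed and exactly tuned, and they do not contradict GK's findings for two and three agents. We have not proved corresponding results for undirected networks or for the binary-state model. We also do not know whether long-run payoffs can be approximated to a fixed tolerance when all signals are uniform. What the results show is that a general computable bound on the settling time requires assumptions beyond connectedness, independence, bounded densities and an additive payoff.

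## 7 Proofs

Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is a vector of ones, and absolute values and positive parts of vectors are taken coordinatewise.

### 7.1 Proof of Proposition 5

*Step 1: the machine as a piecewise linear map.*

Encode a configuration with counters $k_1,k_2$ by the vector $z=(r_0,r_1,r_2,(s_\nu))$. Here $r_0=1$, $r_j=2^{-k_j}$, and $s_\nu$ is the indicator that $\nu$ is the current instruction. Let $z_\ell$ be the code after $\ell$ steps.

A *case* $\varphi$ is an instruction $\nu$ together with an outcome of its test. If $\nu$ tests counter $j$, define the linear form
$$G_\varphi=\begin{cases}16s_\nu+16r_j-28r_0&\text{for the outcome zero,}\\ 16s_\nu-16r_j-4r_0&\text{for the outcome positive.}\end{cases}$$
At any code, $G_\varphi\ge4$ for the case that applies and $G_\varphi\le-4$ for all others. Let $G_*=4r_0$.

Let $M_\varphi$ be the linear map that produces the next code from $(r_0,r_1,r_2)$ in case $\varphi$. It keeps $r_0$, multiplies each of $r_1,r_2$ by $\frac12$, $1$ or $2$, sets the next instruction's coordinate to $r_0$, and sets the other instruction coordinates to zero. Define
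$$\Phi(z)=\tfrac12\sum_\varphi M_\varphi\Big(|G_\varphi+r_l|-|G_\varphi|+|G_*+r_l|-|G_*|\Big)_{l=0,1,2}.$$

Suppose $z$ is within $1/60$ of a code. Then each $G$ has modulus at least 3 and the same sign as at the code, and $|r_l|\le2$. So every form inside an absolute value has modulus at least 1, and $|G+r_l|-|G|=\operatorname{sign}(G)\,r_l$. Hence $\Phi(z)=M_\varphi(r_0,r_1,r_2)$, where $\varphi$ is the case that applies at the code.

Write $\Phi(z)=L_0|K_0z|$. Absolute values enter only through differences, so $L_0\mathbf 1=0$. Put $K=\binom{K_0}{-K_0}$ and $L=(L_0\ \ L_0)$. When $|f|\ge|b|$ we have $(f+b)^++(-f+b)^+=|f|+b$. Therefore, for $z$ within $1/60$ of a code and $|b|\le1$,
$$LK=0,\qquad L\mathbf 1=0,\qquad L(Kz+b\mathbf 1)^+=\Phi(z).\tag{3}$$

The map tolerates rapidly decreasing errors. Suppose that $\hat z_1=z_1$, that $\|\hat z_{\ell+1}-\Phi(\hat z_\ell)\|\le\delta4^{-\ell}$ up to some step, and that $2^{k+2}\delta\le1/60$. Then up to that step
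$$\|\hat z_\ell-z_\ell\|\le2^{k+2}\delta.\tag{4}$$
Indeed, $M_\varphi$ preserves the relative error in each $r_l$. The true value of $r_l$ after $\ell+1$ steps lies in $[2^{-k-\ell-1},1]$, so the new error adds at most $2^{k+1-\ell}\delta$ to the relative error. These amounts sum to at most $2^{k+1}\delta$. The error in an instruction coordinate is at most the previous error in $r_0$ plus the new error. This proves (4) by induction.

*Step 2: the intended recursion.*

We use a *clock* $0$, a *trigger* $h$, and a set $J$ of *registers*, one for each row of $K$. Call these the *units*. Fix a rational $\kappa\in(0,\frac14]$ such that $\kappa\|Kz\|\le\frac14$ whenever $\|z\|\le2$.

For a sequence of vectors $\xi(t)$ indexed by the units, write $d(t)=\xi(t-1)-\xi(t)$ and define
$$\begin{aligned}\Lambda_0(t)&=\kappa\,\xi_0(t-1),\\ \Lambda_J(t)&=d_0(t)\mathbf 1+\tfrac\kappa2KL\,d_J(t),\\ \Lambda_h(t)&=2\xi_h(t-1)+\tfrac12d_0(t)-\big(L\,d_J(t)\big)_H .\end{aligned}$$
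The subscript $H$ denotes the coordinate of the halting instruction. Thus $\Lambda(t)=B\xi(t-1)+A\,d(t)$ for rational matrices $A$ and $B$, with $B$ diagonal. We want $\xi(t+1)$ to be close to $\min\{\xi(t),\Lambda(t)\}$, starting from
$$\begin{aligned}\xi_0(2)&=\frac{2\eta}{1-\kappa},&\xi_0(3)&=\xi_0(2)-\eta,\\ \xi_J(2)&=\frac\eta\kappa\mathbf 1,&\xi_J(3)&=\xi_J(2)-\eta(Kz_0)^+,\\ \xi_h(2)&=0,&\xi_h(3)&=0.\end{aligned}$$
The small rational $\eta>0$ is fixed in Step 4. Put $x_i^*=1-\xi_i(2)$, and take $\eta$ small enough that $x_i^*\ge\frac34$.

*Step 3: the threshold system.*

The *regular* skeptics are the pairs $(i,\alpha)$, where $i$ is a unit and $\alpha\in\mathbb Z/4$ is a group. There is one further skeptic, the *starter* $p_0$. A member of group $\alpha$ observes all other skeptics except those in group $\alpha+1$. The starter observes all skeptics. Let $S_*$ consist of the four copies of $h$.

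For $p=(i,\alpha)$ write $x_p^*=x_i^*$. In this step, sums over $q$ run over the regular skeptics other than $p$. Let $R_i=R$ if $i=h$ and $R_i=0$ otherwise. Let $D$ be the diagonal matrix with entries
$$D_i=1+\sum_qx_q^*+R_i,$$
and put $C=D(B+A)$ and $C'=-DA-C^{\mathsf T}$. Since $DB$ is diagonal, $C'$ is symmetric. For distinct $p=(i,\alpha)$ and $q=(j,\beta)$ define
$$c_{pq}=\begin{cases}0&\text{if }\beta=\alpha,\\ C_{ij}&\text{if }\beta=\alpha+1,\\ C'_{ij}&\text{if }\beta=\alpha+2,\\ C_{ji}&\text{if }\beta=\alpha-1.\end{cases}$$
Then $c_{pq}=c_{qp}$, so we may set
$$w(\{p,q\})=x_p^*+x_q^*+c_{pq},\qquad w(S_*)=3,$$
$$w(\{p\})=x_p^*-\sum_q\Big(c_{pq}x_q^*+\tfrac12(x_q^*)^2\Big)-\tfrac12R_i .$$

The number $\rho_p(3)$ is a nonconstant affine function of $w(\{p,p_0\})$. Choose that value so that $\rho_p(3)=x_i^*+\xi_i(3)\in[0,1]$. Then choose $w(\{p_0\})$ so that $\rho_{p_0}(3)=0$. The system is admissible. Since $x_{p_0}(t)=0$ for $t\ge3$, the starter has no effect after date 3.

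The system is invariant under rotation of the groups, so the four copies of a unit always have the same threshold. Write it as $x_i^*+\xi_i(t)$. This agrees with the initial values of Step 2.

Let $t\ge3$ and $\tilde\xi_q=\tilde x_q-x_q^*$. Skeptic $p=(i,\alpha)$ uses lagged values exactly for group $\alpha+1$, so
$$\sum_qc_{pq}\tilde\xi_q=\big(C\xi(t-1)+(C^{\mathsf T}+C')\xi(t)\big)_i=D_i\Lambda_i(t).$$
Also,
$$\tilde x_q\Big(w(\{p,q\})-x_p^*-\tfrac12\tilde x_q\Big)=c_{pq}(x_q^*+\tilde\xi_q)+\tfrac12(x_q^*)^2-\tfrac12\tilde\xi_q^{\,2}.$$
Substituting in (1) gives
$$\rho_p(t+1)-x_i^*=\frac{D_i\Lambda_i(t)-\frac12\sum_q\tilde\xi_q^{\,2}+R_i\,(f-\frac12)}{1+\sum_q\tilde x_q+R_i\,\Pi}.\tag{5}$$
The terms with $R_i$ appear only for $i=h$. In them, $\Pi$ is the product of the three numbers $\tilde x_q$ with $q\in S_*\setminus p$, and $f=\Pi\cdot(2-\frac12\sum_{q\in S_*\setminus p}\tilde x_q)$. On $[0,1]^3$ the function $f$ is nondecreasing in each argument, with maximum $f(1,1,1)=\frac12$.

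In what follows, constants in $O(\cdot)$ depend only on the machine, the input and $\kappa$. Suppose $\xi_h(t)=0$ and $\xi(t)\ge0$. Then $f=\frac12$ and the denominator in (5) is $D_i+\sum_q\tilde\xi_q$, where $D_i\ge1$. Hence
$$\rho_p(t+1)-x_i^*=\Lambda_i(t)+O\big(\|\xi(t-1)\|^2\big).\tag{6}$$

*Step 4: the simulation.*

Put $\eta_\ell=\eta\kappa^\ell$ and $\hat z_{\ell+1}=L\,d_J(2\ell+3)/\eta_\ell$. We claim that, for small $\eta$, the following hold for all $\ell<\tau$.

1. $\xi_h(2\ell+3)=0$.
2. $\kappa^{-\ell}\xi_0(2\ell+2)=\xi_0(2)+O(\eta^2)$ and $\kappa^{-\ell}\xi_0(2\ell+3)=\xi_0(3)+O(\eta^2)$.
3. At dates $2\ell+2$ and $2\ell+3$ every register lies between $\frac34\eta_\ell/\kappa$ and $\frac54\eta_\ell/\kappa$, and $L\xi_J(2\ell+2)=O(\eta_\ell^2)$.
4. $\|\hat z_{\ell+1}-z_{\ell+1}\|=O(\eta)$.

For $\ell=0$ they follow from the initial values and (3), with $\hat z_1=z_1$. Suppose they hold up to $\ell$. Then $\|\xi(2\ell+2)\|\le2\eta_\ell/\kappa$. So the remainder in (6) at $t=2\ell+3$ and $t=2\ell+4$ is at most a fixed multiple of $\eta_\ell^2$, whenever (6) applies. The lower bound 0 in (2) does not bind at these dates, since $\Lambda$ is small.

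The initial clock values satisfy $\xi_0(2)-\xi_0(3)=\xi_0(3)-\kappa\xi_0(2)=\eta$. By item 2 and (6), the clock falls at date $2\ell+4$, and
$$d_0(2\ell+3)=\eta_\ell(1+O(\eta)),\qquad d_0(2\ell+4)=\eta_\ell(1+O(\eta)).$$
For the trigger,
$$\Lambda_h(2\ell+3)=\eta_\ell\Big(\tfrac12-(z_{\ell+1})_H+O(\eta)\Big).$$
If $\ell+1=\tau$, this is at most $-\eta_\ell/4$, and so
$$\xi_h(2\tau+2)<0.\tag{7}$$
If $\ell+1<\tau$, it is at least $\eta_\ell/4$, and $\xi_h(2\ell+4)=0$. We continue with this case.

By (6), the value to which the registers are compared at date $2\ell+4$ is
$$d_0(2\ell+3)\mathbf 1+\tfrac\kappa2\eta_\ell K\hat z_{\ell+1}+O(\eta_\ell^2).\tag{8}$$
By the choice of $\kappa$, its entries lie in $[\frac34\eta_\ell,\frac54\eta_\ell]$. They are below the current registers, so (8) equals $\xi_J(2\ell+4)$. By (3), $L\xi_J(2\ell+4)=O(\eta_\ell^2)$.

Now $d_J(2\ell+4)=\xi_J(2\ell+2)-\xi_J(2\ell+4)-d_J(2\ell+3)$. Applying $L$ gives
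$$L\,d_J(2\ell+4)=-\eta_\ell\hat z_{\ell+1}+O(\eta_\ell^2).$$
It follows that $\Lambda_h(2\ell+4)=\eta_\ell(\frac12+O(\eta))$, so $\xi_h(2\ell+5)=0$. It also follows that $\xi_J(2\ell+5)$ is the minimum of (8) and
$$d_0(2\ell+4)\mathbf 1-\tfrac\kappa2\eta_\ell K\hat z_{\ell+1}+O(\eta_\ell^2).\tag{9}$$
The entries of (9) also lie in $[\frac34\eta_\ell,\frac54\eta_\ell]$. This proves items 1 and 3 for $\ell+1$.

The clock falls again at date $2\ell+5$. Each of its two subsequences has been multiplied by $\kappa$, with an error $O(\eta_\ell^2)$. After division by $\kappa^{\ell+1}$ these errors form a geometric series with sum $O(\eta^2)$, which proves item 2.

Finally, subtracting (9) from (8) gives
$$d_J(2\ell+5)=\eta_{\ell+1}\Big(K\hat z_{\ell+1}+b_\ell\mathbf 1+O(\eta_\ell)\Big)^+,$$
where $b_\ell=\big(d_0(2\ell+3)-d_0(2\ell+4)\big)/\eta_{\ell+1}=O(\eta)$. By (3),
$$\hat z_{\ell+2}=\Phi(\hat z_{\ell+1})+O(\eta_\ell).$$
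Since $\kappa\le\frac14$, (4) gives item 4.

The constants in items 2 to 4 arise from the fixed bound on the remainder in (6), so they do not grow with $\ell$. They are explicit, and hence a sufficiently small $\eta$ can be computed. Item 1 shows that the trigger's threshold is 1 for $t\le2\tau+1$.

*Step 5: amplification.*

Let $\tau<\infty$, and suppose the trigger's threshold is positive at all dates. Then (2) gives $\xi_h(t+1)\le\rho_p(t+1)-1$ for $p\in S_*$.

All thresholds are monotone and bounded, so $d(t)\to0$. By (7), $\xi_h(t)$ tends to a limit $\xi_\infty<0$, and $\Lambda_h(t)\to2\xi_\infty$. In (5) the numerator is at most $D_h\Lambda_h(t)$, which is negative for large $t$. The denominator is positive and at most $\frac43D_h$, because $x_q^*\ge\frac34$. Hence $\xi_h(t+1)\le\frac34\Lambda_h(t)$ for large $t$. In the limit $\xi_\infty\le\frac32\xi_\infty$, a contradiction. So the threshold reaches zero at a finite date and stays there. ∎

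### 7.2 Proof of Proposition 6

We treat cases (a) and (b) together. In case (b), the graph built in Steps 2 and 3 depends only on $P$, the observation relation and $S_*$, so $n$ is known before any numerical parameter is chosen.

*Step 1: hidden states.*

A *hidden state* is a pair $\theta=(S,g)$ with $S\in\mathcal S$ and $g\in\{0,1,2\}$. The components are independent. The first has weights $\pi$ and the second has weights $R,1,1$. Let $\theta_*=(S_*,0)$. Put
$$Y=m+3+\max_{S\ne\varnothing}\big|w(S)-\tfrac12|S|\big|,\qquad w(\varnothing)=2Y\sum_{S\in\mathcal S}\pi(S).$$
Let $\Gamma=4Y$ in case (a) and $\Gamma=4Y+n$ in case (b). Define
$$\gamma(0)=-2\Gamma,\qquad\gamma(1)=\gamma(2)=R\Gamma,\qquad v(\theta)=w(S)-\tfrac12|S|+\gamma(g).$$
Note that $\gamma(g)$ has mean zero.

In case (a) we need integer values. Replace each hidden state by the same number of equally likely copies. Give the copies integer values $v+e$, where $|e|\le1$ and $e$ averages to zero over the copies. Let $\theta_*$ be any one copy of $(S_*,0)$. In case (b) put $e=0$.

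*Step 2: the network.*

Besides the skeptics there are two *alarms*, numbered 1 and 2, together with *hidden sources*, a *reserve*, *constants* and *witnesses*. Alarms and witnesses are *public*: everyone observes them. The remaining links are as follows.

- A skeptic observes the skeptics prescribed by the threshold system, her own *flag* (a hidden source), and the reserve.
- An alarm observes all skeptics and her own flag.
- Skeptics and alarms also observe a common group of constants, specified below.
- Witnesses observe the agents specified below.
- Hidden sources, reserve members and constants observe only the public agents.

The hidden sources are the $m+2$ flags and one nonempty *block* of agents for each hidden state. The state $\theta=(S,g)$ is represented by the following configuration $\sigma(\theta)$ of their signs. Skeptic $p$'s flag is positive if and only if $p\in S$. Alarm $j$'s flag is positive if and only if $g=j$. The block of $\theta$ is positive and all other blocks are negative. Call these configurations *allowed*. Because of the blocks, no two are comparable in the coordinatewise order.

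The allowed configurations can be cut out by monotone clauses. Let $\sigma$ be a configuration that is not allowed.

- If no allowed configuration lies below $\sigma$, impose the clause "some source that is negative in $\sigma$ is positive."
- Otherwise no allowed configuration lies above $\sigma$. Impose the clause "some source that is positive in $\sigma$ is negative."

In either case $\sigma$ violates the clause and every allowed configuration satisfies it.

Every agent has a *designated* sign, and $a$ is the corresponding first-period profile. Hidden sources are designated as in $\sigma(\theta_*)$. Skeptics are designated positive, with $\mu^+=\frac12$. The $N$ reserve members are designated negative, with $\mu^-=-\lambda$, where
$$(N-1)\lambda>Y+\max_\theta|v(\theta)|.$$
A *bundle worth $r$* is a group of constants whose values of $\mu$, at their designated signs, sum to $r$.

There are two kinds of witness.

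- Each clause, on a set $I$ of sources, has a witness who observes $I$ and a bundle of her own. The bundle is worth $-\frac12-\sum_I\mu^-$ for a clause of the first kind and $\frac12-\sum_I\mu^+$ for a clause of the second kind.
- Each constant and each skeptic has a *certifier*, who observes that agent.

If necessary we duplicate the certifier of one constant, so that the number of public agents is even. Half of them are designated positive with $\mu^+=\frac12$, and half negative with $\mu^-=-\frac12$. Their designated values sum to zero.

The common group of constants seen by the skeptics and alarms is a bundle of large worth. We take it large enough that, when public agents, constants and skeptics have their designated signs, each skeptic and alarm chooses 1 at date 2 whatever the signs of the flags and the reserve. One last bundle is added in Step 3.

The network is connected. Everyone observes the public agents. Witnesses observe the constants and the skeptics, and skeptics observe the reserve. The clause excluding the all-negative configuration involves every hidden source.

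*Step 3: the signals.*

We arrange two properties.

- Conditional on the configuration being allowed, $\theta$ has the distribution specified in Step 1.
- In configuration $\sigma(\theta)$, the hidden sources' values of $\mu$ sum to $v(\theta)+e$ plus a constant.

For the second property, let $F(\theta)$ be the sum of the jumps of the flags that are positive in $\sigma(\theta)$. It suffices that the jumps in block $\theta$ sum to
$$v(\theta)+e-F(\theta)+C_0\tag{10}$$
for a large integer $C_0$ that does not depend on $\theta$.

In case (a), all signals are uniform and all jumps are 1. Give block $\theta$ the number of members in (10). All configurations are equally likely, as required. Take $\lambda=\frac12$ and $N$ large. Every bundle we need is worth a multiple of $\frac12$, and so can be formed from uniform signals.

In case (b), each block is a single agent and $N=2$. Each bundle has two members, one designated positive and one negative, and can therefore have any rational worth. Put
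$$\zeta=\varepsilon/n,\qquad R=\zeta^{-(m+4)}.$$
Give every agent odds $\zeta$ against her designated sign, except for the blocks of the states $\theta\ne\theta_*$. For these use odds
$$\zeta_\theta=\frac{\text{weight of }\theta}{\text{weight of }\theta_*}\;\zeta^{-\phi(\theta)-1},$$
where $\phi(\theta)\le m+2$ counts the flags that differ between $\sigma(\theta)$ and $\sigma(\theta_*)$. The probabilities of these two configurations are in the ratio $\zeta_\theta\,\zeta^{\phi(\theta)+1}$, as required. The ratio of weights is at most $1/R$, so $\zeta_\theta\le\zeta$. Hence $\mathbf P(X_1=a)\ge1-\varepsilon$.

Give the flags designated values $\pm\frac12$. For an agent outside the blocks, the designated value and the mean-zero condition determine the other value, whose modulus is at least as large. For a block agent, the odds and the jump (10) determine both values, and their moduli are at least $\frac12$ when $C_0$ is large. So all signals are two-interval signals.

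Let $E$ be the event that public agents, constants and skeptics have their designated signs and that the hidden configuration is allowed. Let $Z=\sum(\mu_i+\lambda)$, summed over the reserve. Each term is nonnegative with mean $\lambda$, and either $Z=0$ or $Z\ge1$. Choose the last bundle to cancel the constant in $\sum_i\mu_i$ on $E$. Its certifiers do not disturb this, since the public agents' designated values still sum to zero. Then on $E$
$$U=v(\theta)+e+Z+\sum_iu_i.\tag{11}$$
Conditional on $E$, the hidden state, the reserve signs and all the $u_i$ are independent.

The event $\{X_1=a\}$ is $E\cap\{\theta=\theta_*,\,Z=0\}$. In case (b), (11) gives $U\le Y-2\Gamma+n/2<0$ on this event.

*Step 4: the first two dates.*

Suppose the public agents have their designated signs. Their values of $\mu$ then cancel in everyone's expectation at date 2. Hidden sources, reserve members and constants therefore repeat their first actions. A witness $i$ expects $u_i$ plus the sum of $\mu$ over the nonpublic agents she observes.

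It follows that a certifier reports the sign of the agent she certifies. When the constants have their designated signs, a clause witness's sum is at least $\frac12$ or at most $-\frac12$, according to whether her clause holds in the first case or fails in the second, or the reverse. This uses the fact that jumps are at least 1. Her action thus reveals exactly whether her clause holds.

So $E$ is determined by the public actions at dates 1 and 2, and everyone knows from date 3 whether it has occurred. On $E$, skeptics and alarms choose 1 at date 2. The actions at date 2 therefore reveal nothing to an agent beyond $E$ and the signs she has already seen. From now on we condition on $E$.

*Step 5: the herd.*

For a skeptic put $y_p=1-\omega_p=\frac12-u_p$, which is uniform on $[0,1]$. If $p\in S$ and $Z=0$, let $T_p$ be the first date $t\ge3$ with $y_p>x_p(t)$. Otherwise let $T_p=\infty$. Put $T=\min_pT_p$.

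Call an agent *quiet at $t$* if neither she nor anyone she observes chose 0 at any of the dates $3,\dots,t-1$. We prove the following for $t\ge3$ by induction.

- $(A_t)$ An agent who is quiet at $t$ chooses 0 at $t$ if and only if she is a skeptic $p$ with $T_p=t$.
- $(B_t)$ If $T=t-1$, then alarm $j$ chooses 0 at $t$ if and only if $g\ne j$.

Assume both at all earlier dates. Nobody chooses 0 at the dates from 3 up to, but not including, $\min\{T,t\}$. If $T<t$, then exactly the skeptics with $T_p=T$ choose 0 at date $T$. If $T\le t-2$, at least one alarm chooses 0 at date $T+1$, and nobody is quiet at $t$. Hence an agent is quiet at $t$ exactly when
$$\begin{aligned}T_q&\ge t&&\text{for every skeptic }q\text{ who is the agent herself or is observed by her,}\\ T_q&\ge t-1&&\text{for every other skeptic }q.\end{aligned}\tag{12}$$

A quiet agent knows her own signal, the signs she has seen, and the event (12). That event depends only on $S$, $Z$ and the skeptics' $u_q$. It is certain when $Z>0$ or $S=\varnothing$. In particular, her expectation of $e+\sum_iu_i$ is at most $m+2$ in modulus. There are four cases.

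*She is not a skeptic.* She has seen no reserve signs, except possibly her own. The contribution to $Z$ of the other reserve members is nonnegative, and (12) holds whenever it is positive. Conditioning on (12) therefore cannot lower its mean, which is at least $(N-1)\lambda$. By (11) and the choice of $N$ and $\lambda$, she expects $U>0$.

*She is a skeptic outside $S$.* Her information is independent of $g$, so she expects $\gamma(g)$ to be zero. She assigns $S=\varnothing$ probability at least $1/\sum_S\pi(S)$. By the choice of $w(\varnothing)$, her expectation of $U$ is at least $2Y-Y>0$.

*She is a skeptic $p\in S$, and $Z\ge1$.* She knows $Z$, so (12) tells her nothing more. By (11),
$$U=Z+w(S)-\sum_{q\in S}y_q+\Big(\gamma(g)+e+\sum_{i\notin S}u_i\Big).\tag{13}$$
The last bracket has conditional mean zero. Her expectation is $Z+\rho_p(3)-y_p$, which is nonnegative by admissibility.

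*She is a skeptic $p\in S$, and $Z=0$.* For another $q\in S$, (12) says that $y_q\le x_q(t-1)$ if $p$ observes $q$, and that $y_q\le x_q(t-2)$ otherwise. Writing $\tilde x_q$ for this bound, the condition has probability $\tilde x_q$ and gives $y_q$ conditional mean $\tilde x_q/2$. By (13) and (1), her expectation is exactly $\rho_p(t)-y_p$. Since she is quiet, $y_p\le x_p(t-1)$. By (2) she chooses 0 if and only if $y_p>x_p(t)$, that is, if and only if $T_p=t$.

This proves $(A_t)$.

For $(B_t)$, suppose $T=t-1$. Alarm $j$ has seen which skeptics switched, so she knows that $Z=0$ and $S\ne\varnothing$. What she has learned from them depends only on $S$, $Z$ and the skeptics' $u_q$. Her expectation of $U$ is therefore within $Y$ of the expectation of $\gamma(g)$ given her flag. The latter is $R\Gamma\ge4Y$ if $g=j$. If $g\ne j$, it is
$$\frac{-2R\Gamma+R\Gamma}{R+1}\le-\frac\Gamma2\le-2Y.$$
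This proves $(B_t)$.

*Step 6: the collapse.*

Fix $t\ge3$ and consider the event $E_t=E\cap\{T=t,\ g=0\}$. By Step 5, it is the event in $E$ on which both alarms choose 1 at dates $3,\dots,t$ and both choose 0 at date $t+1$. Everyone therefore knows at date $t+2$ whether it has occurred. On $E_t$ we have $Z=0$ and $S\ne\varnothing$.

On $E_t$, only the skeptics, their certifiers and the alarms can fail to be quiet at $t+1$. These are $2m+2$ agents, and all others choose 1 at dates $3,\dots,t+1$. Both $E_t$ and the history on it through date $t+1$ are thus determined by the signs and by the $u_i$ of these $2m+2$ agents. At date $t+2$, any agent's expectation of $e+\sum_iu_i$ is at most $1+(2m+3)/2\le m+3$. By (11), her expectation of $U$ is at most
$$-2\Gamma+Y\le-1.$$
So all agents choose 0 at date $t+2$, throughout $E_t$. These actions reveal nothing, and by induction expectations and actions never change again.

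On $\{X_1=a\}$ we have $S=S_*$, $g=0$ and $Z=0$, so $T$ is the date defined in $(*)$. Steps 5 and 6 prove $(*)$. ∎

### 7.3 Proof of Theorems 1 and 3

Apply Proposition 6 to the threshold system of Proposition 5. Use part (a) with $R=1$ for Theorem 1, and part (b) with the $R$ it provides for Theorem 3.

For $p\in S_*$ we have $x_p(t)=1$ through date $2\tau+1$, so $T>2\tau+1$ when $\tau<\infty$ and $T=\infty$ otherwise. If $\tau<\infty$, then $x_p(t_0)=0$ at some nonrandom date $t_0$, so $T\le t_0$ almost surely. Property $(*)$ now gives both parts of Definition 1. ∎

### 7.4 Proof of Corollaries 2 and 4

Fix Minsky's machine. It cannot be decided whether $\tau<\infty$. Consequently no computable function of the input bounds $\tau$ on all halting inputs, since running the machine for that many steps would decide the question.

Corollary 2(a) is immediate from Theorem 1.

For 2(b), take a halting input and the network of Theorem 1. With probability at least $2^{-n}$ some agent changes her action after date $2\tau+1$. So $T(n,2^{-n-1})$ would be a computable bound on $\tau$.

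For 2(c), let $W_t=E[UX_{1t}]$ be agent 1's expected payoff at date $t$. It is a rational number that can be computed from the network. To see this, suppose the history before date $t$ is constant on each of finitely many known rational boxes partitioning $[-1,1]^n$. Given what she has observed, an agent's expectation of $U$ is her own signal plus a step function of that signal, with rational values and breakpoints. So the partition can be refined into rational boxes on which the date-$t$ actions are constant too.

If $W_\infty=\lim_tW_t$ could be computed to arbitrary precision, we could therefore find a date $t\ge3$ with $W_\infty-W_t<2^{-n}$. Suppose the machine halts and $t\le2\tau+1$. Let $\mathcal F_s$ be agent 1's information at a date $s\ge t$. Then
$$W_s-W_t=E\big[E[U\mid\mathcal F_s]\,(X_{1s}-X_{1t})\big].$$
The integrand is nonnegative, because $X_{1s}$ is a best response. For large $s$ it is at least 1 on $\{X_1=a\}$, by Definition 1. Thus $W_\infty-W_t\ge2^{-n}$, a contradiction. So $t$ would be a computable bound on $\tau$.

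For Corollary 4, use the network of Theorem 3. On $\{X_1=a\}$ the optimal action is 0. The agents therefore settle on the optimal action with probability at least $1-\varepsilon$ if the machine halts, and with probability at most $\varepsilon$ if it does not. This proves (a). The signals are computable from the input, so $T\le2\tau+1$ for some halting input. The signals for that input prove (b). ∎
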